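# Beating the 1/T Rate in KL-Regularized Search with Learned Payoff Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding the equilibrium of a large two-player zero-sum game in which each player pays a KL penalty of weight $\lambda$ for leaving an anchor policy. Jacob et al. (2022) proved that $T$ iterations of piKL-Hedge reach an equilibrium gap of $O(T^{-1/2})$, and later work reports $O(\log T/T)$. We introduce a search algorithm that evaluates no more reward vectors than piKL-Hedge, but spends some of them on learning a model of the payoffs. After a burn-in polynomial in $1/\lambda$, its gap is $O(1/(\lambda T))$ in every game, with no dependence on the anchors or on the number of actions. The rate improves automatically when the singular values of the payoff matrix decay, down to $\tilde O(k/(\lambda T^3))$ for games of rank $k$. We then prove lower bounds that match the first rate up to a constant and the others up to logarithms. We also show that piKL-Hedge cannot beat $1/T$ in any game in which the players interact.

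## 1 Introduction

Regularizing search toward a policy learned from human data is an effective way to obtain agents that play well and remain human-like. Jacob et al. (2022) introduced piKL-Hedge for this purpose and applied it to no-press Diplomacy. The same regularized equilibria have since been used in stronger Diplomacy agents (Bakhtin et al., 2023) and in aligning language models (Munos et al., 2024). In such applications a payoff is the output of a neural network, so it matters how many payoffs the search must evaluate.

In each iteration of piKL-Hedge, each player evaluates its actions against one sampled action of the opponent. For two-player zero-sum games, Jacob et al. proved that the average policies approach the regularized equilibrium at rate $O(T^{-1/2})$. They deduced that the limit is an approximate Nash equilibrium of the original game. Bakhtin et al. (2023) refined the analysis and state a rate of $O(\log T/T)$. We know of no guarantee faster than $1/T$ for a method that reads only a small part of the payoff matrix. In this paper, we ask how small the gap can be made with the budget of $T$ iterations of piKL-Hedge.

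In Section 3, we introduce **piKL-Model**, which learns a model of the payoff matrix and samples only the error of that model. Its gap is governed by the error $\rho_k$ of the best rank-$k$ approximation of the payoffs at equilibrium. The algorithm does not need to know $\rho_k$, and we make no incoherence assumption. Section 4 shows that the resulting rates cannot be improved.

| Class of games | piKL-Model | Lower bound for every algorithm |
|---|---|---|
| All games | $O(\lambda^{-1}T^{-1})$ | $\Omega(\lambda^{-1}T^{-1})$ |
| $\rho_k\le k^{-\gamma}$, $\gamma\le1$ | $\tilde O(\lambda^{-1}T^{-1-\gamma})$ | $\Omega(\lambda^{-1}T^{-1-\gamma})$ |
| $\rho_k\le k^{-\gamma}$, $\gamma\ge1$ | $\tilde O(\lambda^{-1}T^{-1-2\gamma/(1+\gamma)})$ | $\Omega(\lambda^{-1}T^{-1-2\gamma/(1+\gamma)})$ |
| Rank $k\le T/\mathrm{polylog}\,T$ | $\tilde O(k\lambda^{-1}T^{-3})$ | $\Omega(k\lambda^{-1}T^{-3})$ |

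Here $\tilde O$ hides only powers of $\log T$. All proofs are in Appendix A.

## 2 Preliminaries

A two-player zero-sum game has finite **action sets** $A_1,A_2$ and **rewards** $u_1=u$ and $u_2=-u$, where $u\in[-1,1]^{A_1\times A_2}$. Rewards extend bilinearly to policies. Player $i$ has an **anchor policy** $\tau_i\in\Delta(A_i)$ with full support, a weight $\lambda_i\in(0,1]$, and the regularized utility
$$\mathcal U_i(\pi_i,\pi_{-i})=u_i(\pi_i,\pi_{-i})-\lambda_i D_{\rm KL}(\pi_i\|\tau_i).$$
The **gap** of a pair of policies is
$$\mathrm{Gap}(\pi)=\sum_{i=1}^2\max_{x\in\Delta(A_i)}\big\{\mathcal U_i(x,\pi_{-i})-\mathcal U_i(\pi_i,\pi_{-i})\big\}.$$
It vanishes exactly at the unique **regularized equilibrium** $\pi^*$. We write
$$\lambda=\min_i\lambda_i,\qquad n=\max_i|A_i|,\qquad \nu=\min\{\log n,\,1/\lambda\},\qquad \beta_i=\max_a\log\frac1{\tau_i(a)}.$$

A **query** returns one reward vector $u_i(\cdot,a_{-i})$, that is, one row or one column of $u$. Thus $T$ iterations of piKL-Hedge make $2T$ queries. The case of interest is $2T<\min_i|A_i|$, since otherwise the search can read the whole matrix.

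For a vector $v$ and a matrix $E$, let
$$\|v\|_p^2=\sum_ap(a)v(a)^2,\qquad \|E\|_\pi^2=\sum_{a,b}\pi_1(a)\pi_2(b)E(a,b)^2.$$
The **spectral tail** of the game is
$$\rho_k(\pi)=\min_{\mathrm{rank}(L)\le k}\|u-L\|_\pi^2,\qquad \rho_k=\rho_k(\pi^*).$$
Equivalently, $\rho_k$ is the sum of all but the $k$ largest squared singular values of the matrix $\big(\sqrt{\pi_1^*(a)\pi_2^*(b)}\,u(a,b)\big)_{a,b}$. Every game has $\rho_k\le\rho_0\le1$.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The algorithms use one sufficiently large absolute constant $H$.

## 3 Zero-Sum Games: Policy-Regularized Search with a Payoff Model

### 3.1 Background

On iteration $t$ of piKL-Hedge with learning rate $\eta$, Player $i$ samples an action from
$$\pi_i^t(a)\propto\exp\left\{\frac{\eta\sum_{s<t}u_i(a,a_{-i}^s)+t\lambda_i\eta\log\tau_i(a)}{1+t\lambda_i\eta}\right\}.\tag{1}$$
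The output is the average $\bar\pi^T$ of the first $T$ policies. Proposition 2 of Jacob et al. (2022) bounds its equilibrium error, with probability $1-\delta$, by
$$\frac{R_1^T+R_2^T}{T}+O\left(\sqrt{\frac{\log(2n/\delta)}{T}}\right),\tag{2}$$
where $R_i^T=O(\log T)$ is the regret of Player $i$. Their Theorem 2 concludes that every limit point is almost surely a $\max_i\lambda_i\beta_i$-approximate Nash equilibrium of $u$.

The obstacle to faster convergence is sampling noise. The reward estimates have error of order $T^{-1/2}$, and the gap is locally quadratic in this error. To go below $1/T$, the variance of each sample must itself shrink as the budget grows.

### 3.2 Variance-Reduced Learning for Policy-Regularized Utilities

Suppose we hold a **payoff model** $M\in[-1,1]^{A_1\times A_2}$, and put $M_1=M$ and $M_2=-M$. Expectations of $M$ cost no queries, so only $u-M$ needs to be sampled. Let $P_i(Q)$ be the policy proportional to $\tau_i(a)e^{Q(a)/\lambda_i}$.

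> **Algorithm 1: Solve$(M,N)$**
>
> Set $Q_i^0=0$ and $\bar\pi_i^0=\tau_i$. Define step sizes by $1/\alpha_t=\max\{H/\lambda^2,\ (t-N/2)/4\}$.
>
> For $t=0,\dots,N-1$ and both players $i$:
> 1. Set $\pi_i^t=P_i(Q_i^t)$ and sample $a_i^t\sim\pi_i^t$.
> 2. Query $u_i(\cdot,a_{-i}^t)$ and set $g_i^t=(u_i-M_i)(\cdot,a_{-i}^t)+M_i(\cdot,\pi_{-i}^t)$.
> 3. Set $Q_i^{t+1}=(1-\alpha_t)Q_i^t+\alpha_tg_i^t$ and $\bar\pi_i^{t+1}=(1-\alpha_t)\bar\pi_i^t+\alpha_t\pi_i^t$.
>
> Return $\bar\pi^N$.

The model only needs to be accurate at the equilibrium.

**Proposition 1.** *Let $N\ge2$ and $N\ge C\lambda^{-2}(\log N+\nu)$. The output of Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Gap}(\bar\pi^N)\le\frac{C}{\lambda N}\Big(\|u-M\|_{\pi^*}^2+N^{-2}\Big).$$
*If also $N\ge C\lambda^{-2}\log(2/\delta)$ for some $\delta\in(0,1)$, then $\mathrm{Gap}(\bar\pi^N)\le C\log(2/\delta)/(\lambda N)$ with probability at least $1-\delta$.*

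With $M=0$, Algorithm 1 has the same feedback and the same cost per iteration as piKL-Hedge, and the two players can run it separately. This case already gives the first row of the table in Section 1.

### 3.3 Learning the Payoff Model

Algorithm 2 approximates every column $u_b=u(\cdot,b)$ by a combination of queried columns. It uses queried rows to fit the combinations and to detect the columns that are still poorly approximated.

> **Algorithm 2: Fit$(\pi,m)$**, where $\pi=(p,q)$ has full support
>
> Set $V=\{0\}\subseteq\mathbb R^{A_1}$ and $J=\lceil2\log_2m\rceil$. For $j=0,\dots,J$:
>
> 1. **Regress.** Let $d=\dim V$. If $d=0$, set $v_b=0$ for all $b$. Otherwise, let $\phi(a)\in\mathbb R^d$ list the values at $a$ of a basis of $V$ that is orthonormal for $\|\cdot\|_p$. Draw $R=\lceil8d\log(4d)\rceil$ independent rows $a_s$ with probabilities $p(a)|\phi(a)|^2/d$, and repeat the whole draw until
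> $$\Gamma:=\frac dR\sum_{s}\frac{\phi(a_s)\phi(a_s)^\top}{|\phi(a_s)|^2}\succeq\frac12I.$$
> Query the accepted rows. For each $b$, let $v_b\in V$ minimize $\sum_s(v(a_s)-u(a_s,b))^2/|\phi(a_s)|^2$.
> 2. **Clip.** Let column $M_b$ of $M$ be $v_b$ clipped entrywise to $[-1,1]$. If $j=J$, return $M$.
> 3. **Test.** Query $m'=\lceil64m\log m\rceil$ new independent rows $a'_s\sim p$, and set
> $$\hat D_b=\frac1{m'}\sum_s(u-M)(a'_s,b)^2+\|M_b-v_b\|_p^2,\qquad \bar D=\sum_bq(b)\hat D_b.$$
> 4. **Extend.** Let $\omega(b)=\frac12(1+\hat D_b/\bar D)$, or $\omega\equiv1$ if $\bar D=0$. Query $m$ independent columns drawn with probabilities $q(b)\omega(b)$, and add them to the span $V$.

**Proposition 2.** *For $m\ge32$, Algorithm 2 makes $O(m\log^3m)$ queries. For every integer $1\le k\le m/32$, its output satisfies*
$$\mathbb E\|u-M\|_\pi^2\le4\rho_k(\pi)+\frac{22k}{m^2}.$$

The model should be fitted at $\pi^*$, which is unknown. We therefore alternate the two procedures.

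> **Algorithm 3: piKL-Model$(T)$**
>
> Set $K=\lceil2\log_2T\rceil$, $m=\lfloor T/(H\log^4T)\rfloor$ and $\pi^{(0)}=\tau$. Set $N_j=\lfloor T/(4K)\rfloor$ for $j<K$ and $N_K=\lfloor T/4\rfloor$.
>
> For $j=1,\dots,K$, set $M^{(j)}=\text{Fit}(\pi^{(j-1)},m)$ and $\pi^{(j)}=\text{Solve}(M^{(j)},N_j)$.
>
> Return $\hat\pi=\pi^{(K)}$.

**Theorem 1.** (piKL-Model adapts to the spectrum) *Let $T\ge3$ satisfy*
$$T\ge C\lambda^{-2}(\log T+\nu)\log T.\tag{3}$$
*Then $m\ge32$, and Algorithm 3 makes at most $2T$ queries. In every game and for all anchors,*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le\frac{C}{\lambda T}\ \min_{1\le k\le m/32}\Big(\rho_k+\frac{k}{m^2}\Big),\qquad m=\Theta(T/\log^4T).$$
*If also $T\ge C\lambda^{-2}\log(2/\delta)$, then $\mathrm{Gap}(\hat\pi)\le C\log(2/\delta)/(\lambda T)$ with probability at least $1-\delta$.*

Up to logarithms of $T$ and $n$, condition (3) says $T\ge\lambda^{-2}$. This is the range in which $1/(\lambda T)$ is smaller than the $T^{-1/2}$ term of (2). Because $\nu\le1/\lambda$, the condition holds for all games at once when $T\ge C\lambda^{-3}\log(2/\lambda)$.

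Small spectral tails arise in several ways, and the algorithm need not be told which one applies.

- If $u$ has rank $k$, then $\rho_k=0$.
- Suppose each action of Player 1 has a hidden feature in $[0,1]^D$, and $u$ is 1-Lipschitz in this feature for the sup norm. Merging the rows in each cell of a grid gives $\rho_k\le4k^{-2/D}$.
- Suppose each $\pi_i^*$ has mass at most $\varepsilon$ outside its $k$ most likely actions. Keeping only those rows and columns gives $\rho_{2k}\le\varepsilon^2$, whatever the payoffs are.

The two guarantees of Jacob et al. (2022), on strength and on closeness to the anchor, hold for $\hat\pi$ at finite $T$ with the error term of Theorem 1.

**Corollary 1.** *Let $\varepsilon=\mathrm{Gap}(\hat\pi)$. Then $\hat\pi$ is a $(\max_i\lambda_i\beta_i+\varepsilon)$-approximate Nash equilibrium of the original game, and*
$$D_{\rm KL}(\hat\pi_i\|\tau_i)\le\frac{2+\varepsilon}{\lambda_i},\qquad D_{\rm KL}(\hat\pi_i\|\pi_i^*)\le\frac{\varepsilon}{\lambda_i}.$$

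## 4 Lower Bounds: The Limits of Policy-Regularized Search

Both terms in Theorem 1 are necessary. The first comes from dense noise that no model can predict. The second comes from a few interactions between groups of actions that are each played with probability about $1/T$, which a search is likely to miss.

**Theorem 2.** (No search converges faster) *Let $T\ge\lambda^{-2}$. Consider any randomized algorithm that makes at most $2T$ adaptive queries and outputs a pair of policies $\hat\pi$.*

*(a) For every $\rho\in(0,1]$, there is a game with uniform anchors, rank at most $4T$ and $\rho_0=\rho$ in which $\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\rho/(48\lambda T)$.*

*(b) For every integer $1\le k\le T$, there is a game with uniform anchors, rank at most $k$ and $\rho_0\le k/T^2$ in which $\mathbb E\,\mathrm{Gap}(\hat\pi)\ge k/(1536\lambda T^3)$.*

Part (a) with $\rho=1$ and part (b) give the first and last lower bounds in the table. The remaining rows are contained in the following corollary.

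**Corollary 2.** *Fix $\gamma>0$ and let $T\ge C\lambda^{-3}\log(2/\lambda)$. Over the games with $\rho_k\le k^{-\gamma}$ for all $k\ge1$, the minimax expected gap with $2T$ queries is*
$$\lambda^{-1}\,T^{-1-\min\{\gamma,\ 2\gamma/(1+\gamma)\}},$$
*up to powers of $\log T$ and constants depending on $\gamma$.*

A change of algorithm is needed to obtain these rates. The next result applies even to games of rank one, such as matching pennies with duplicated actions.

**Proposition 3.** (piKL-Hedge does not beat $1/T$) *Suppose $u$ is not of the form $f(a)+g(b)$. For every fixed $\eta>0$, the average policies of piKL-Hedge satisfy $\limsup_{T\to\infty}T\,\mathbb E\,\mathrm{Gap}(\bar\pi^T)>0$.*

## 5 Related Work

### 5.1 Regularized Learning in Games

The closest results are those of Jacob et al. (2022) and Bakhtin et al. (2023). The latter also prove almost sure convergence of the last iterate. With exact expected rewards, regularized equilibria can be found at a linear rate (Cen et al., 2021; Sokota et al., 2023), but each iteration then reads the whole matrix. The update in Algorithm 1 is a sampled form of the magnetic mirror descent of Sokota et al., and its KL potential is standard in that line of work. Our step sizes follow Stich (2019), and our exponential-moment recursion follows Harvey et al. (2019).

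Zhang et al. (2026) prove a rate inversely proportional to the sample size for offline learning in KL-regularized games. Hait et al. (2026) and Zhang (2026) obtain $T^{-1/2}$ last-iterate rates in unregularized games with bandit feedback and observed actions, with polynomial dependence on $n$.

### 5.2 Variance Reduction and Low-Rank Approximation

Solving a game by sampling rows and columns goes back to Grigoriadis and Khachiyan (1995). Control variates have been used in game solving by Schmid et al. (2019) and Carmon et al. (2019). The latter build them from full matrix-vector products. Karmarkar et al. (2025) learn a model of the matrix in order to save such products. Approximating an integrand and sampling only the residual is a classical way to beat the Monte Carlo rate (Bakhvalov, 1959).

Algorithm 2 combines the sampling argument of Frieze et al. (2004), the adaptive sampling of Deshpande et al. (2006), and leverage-score regression (Drineas et al., 2008). Adaptive sampling normally needs the residual of every column. Wang and Singh (2018) estimate these residuals from sampled entries under an incoherence assumption. Proposition 2 assumes only bounded entries, at the price of the additive term $k/m^2$.

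## 6 Conclusion

We determined how quickly search can approach a KL-regularized equilibrium of a two-player zero-sum game. The optimal gap is of order $1/(\lambda T)$ in the worst case. It falls as low as $1/(\lambda T^3)$ when the spectrum decays, and one algorithm attains all the rates we considered, up to logarithms.

The results have limits. Algorithm 3 is a search procedure that controls both players, and we claim no regret guarantee for it. It matches the query count of piKL-Hedge but uses more arithmetic, polynomial in $n$ and $T$. The spectral bound holds in expectation, and we have not optimized its logarithms or constants. It remains open what can be gained below the budget (3), and in games with more than two players.

## A Proofs

### A.1 Known results

We use the inequalities of Pinsker, Chernoff and Azuma–Hoeffding, Hoeffding's lemma, and the following bound.

**Lemma 1** (matrix Chernoff bound; Tropp, 2012, Theorem 1.1). *Let $X_s$ be independent positive semidefinite $d\times d$ matrices with $\|X_s\|\le b$ and $\sum_s\mathbb EX_s=I$. Then $\sum_sX_s\succeq I/2$ with probability at least $1-de^{-1/(8b)}$.*

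Let $S_i(Q)=\lambda_i\log\sum_a\tau_i(a)e^{Q(a)/\lambda_i}$. By the Gibbs variational principle,
$$S_i(Q)=\max_{x\in\Delta(A_i)}\{\langle x,Q\rangle-\lambda_iD_{\rm KL}(x\|\tau_i)\},$$
and the maximizer is $P_i(Q)=\nabla S_i(Q)$. Put $Q_i^*=u_i(\cdot,\pi_{-i}^*)$, so that $\pi_i^*=P_i(Q_i^*)$, and define
$$F_i(Q)=S_i(Q)-S_i(Q_i^*)-\langle\pi_i^*,Q-Q_i^*\rangle=\lambda_iD_{\rm KL}(\pi_i^*\|P_i(Q)).$$
Adding a constant to $Q$ does not change $F_i(Q)$. Since $\|Q_i^*\|_\infty\le1$, we also have
$$\|Q\|_\infty\le3\quad\Longrightarrow\quad\|\log(P_i(Q)/\pi_i^*)\|_\infty\le8/\lambda_i.\tag{4}$$

The next two lemmas are elementary, and we include their proofs.

**Lemma 2.** *(a) Every pair $\pi$ satisfies*
$$\mathrm{Gap}(\pi)=\sum_i\Big[\lambda_iD_{\rm KL}(\pi_i\|\pi_i^*)+F_i\big(u_i(\cdot,\pi_{-i})\big)\Big].$$
*(b) If $x=P_i(Q)$ and $\|v\|_\infty\le\lambda_i$, then*
$$F_i(Q+v)\le F_i(Q)+\langle x-\pi_i^*,v\rangle+\|v\|_x^2/\lambda_i.$$

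*Proof.* (a) Since $u_1+u_2=0$, the gap equals $\sum_i[S_i(u_i(\cdot,\pi_{-i}))+\lambda_iD_{\rm KL}(\pi_i\|\tau_i)]$. Substitute the definition of $F_i$ and the identity
$$\lambda_iD_{\rm KL}(\pi_i\|\tau_i)=\lambda_iD_{\rm KL}(\pi_i\|\pi_i^*)+\langle\pi_i,Q_i^*\rangle-S_i(Q_i^*).$$
The terms left over are $\sum_i[u_i(\pi_i^*,\pi_{-i})+u_i(\pi_i,\pi_{-i}^*)-u_i(\pi^*)]=0$.

(b) We have $F_i(Q+v)-F_i(Q)=\lambda_i\log\langle x,e^{v/\lambda_i}\rangle-\langle\pi_i^*,v\rangle$. Apply $e^y\le1+y+y^2$ for $|y|\le1$, and then $\log(1+y)\le y$. ∎

Let $h_i(\pi_i)=\sum_a\big(\sqrt{\pi_i(a)}-\sqrt{\pi_i^*(a)}\big)^2$ and $h(\pi)=h_1(\pi_1)+h_2(\pi_2)$. The squared Hellinger distance $h_i$ is at most the KL divergence in either direction. In particular, Lemma 2(a) gives
$$h(\pi)\le\mathrm{Gap}(\pi)/\lambda.\tag{5}$$

**Lemma 3.** *Let $\pi$ have full support. If all entries of $E$ lie in $[-b,b]$, then $\big|\|E\|_\pi-\|E\|_{\pi^*}\big|\le b\sqrt{h(\pi)}$. Moreover, $\sqrt{\rho_k(\pi)}\le\sqrt{\rho_k}+\sqrt{h(\pi)}$.*

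*Proof.* The squared Hellinger distance between the two product distributions is $2-2(1-h_1/2)(1-h_2/2)\le h(\pi)$. Hence the matrices with entries $\sqrt{\pi_1\pi_2}\,E$ and $\sqrt{\pi_1^*\pi_2^*}\,E$ are within $b\sqrt{h(\pi)}$ in Frobenius norm. Both the norm and the distance to the set of matrices of rank at most $k$ are 1-Lipschitz. For the second claim, take $E=u$. ∎

### A.2 Bounding the gap of Algorithm 1

Let $\Phi=\|u-M\|_{\pi^*}^2$. Define the sampling noise and the estimation error by
$$\xi_i^t=g_i^t-u_i(\cdot,\pi_{-i}^t),\qquad e_i^t=Q_i^t-u_i(\cdot,\bar\pi_{-i}^t).$$
Write $\mathbb E_t$ for the expectation given the iterations before $t$. Then
$$\mathbb E_t\xi_i^t=0,\qquad \|\xi_i^t\|_\infty\le4,\qquad\|Q_i^t\|_\infty\le3,\qquad e_i^{t+1}=(1-\alpha_t)e_i^t+\alpha_t\xi_i^t.$$
We track the quantities
$$F^t=\sum_iF_i(Q_i^t),\qquad G^t=\sum_i\frac{\|e_i^t\|_{\pi_i^*}^2}{\lambda_i},$$
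$$B^t=\sum_i\lambda_iD_{\rm KL}(\pi_i^t\|\pi_i^*),\qquad\bar B^t=\sum_i\lambda_iD_{\rm KL}(\bar\pi_i^t\|\pi_i^*),$$
and the potential $W^t=F^t+G^t+\bar B^t/2$. Initially, $W^0\le C/\lambda$.

**Lemma 4.** *If $H\ge14$, then*
$$W^{t+1}\le(1-\alpha_t)W^t-\frac{\alpha_t}2B^t+Z^t+\frac{\alpha_t^2}{\lambda}Y^t,$$
*where, with constants that do not depend on $H$,*
$$\mathbb E_tZ^t=0,\qquad|Z^t|\le C\alpha_t\sqrt{W^t/\lambda},\qquad Y^t\le C,\qquad\mathbb E_tY^t\le C\Big(\Phi+\frac{F^t+B^t}\lambda\Big).$$

*Proof.* We drop the index $t$. Up to an additive constant, $Q_i-Q_i^*$ equals $\lambda_i\log(\pi_i/\pi_i^*)$. So, up to an additive constant, $g_i-Q_i$ equals
$$v_i=\xi_i+u_i(\cdot,\pi_{-i}-\pi_{-i}^*)-\lambda_i\log(\pi_i/\pi_i^*).$$
By (4), $\|v_i\|_\infty\le14$, so Lemma 2(b) applies to $\alpha v_i$. Because the game is zero-sum,
$$\sum_i\langle\pi_i-\pi_i^*,u_i(\cdot,\pi_{-i}-\pi_{-i}^*)\rangle=0.$$
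Also $\sum_i\lambda_i\langle\pi_i-\pi_i^*,\log(\pi_i/\pi_i^*)\rangle=F+B$. Therefore
$$F^{t+1}\le(1-\alpha)F-\alpha B+\alpha\sum_i\langle\pi_i-\pi_i^*,\xi_i\rangle+\frac{\alpha^2}\lambda\sum_i\|v_i\|_{\pi_i}^2.$$
By convexity, $\bar B^{t+1}\le(1-\alpha)\bar B+\alpha B$. Expanding the square in $G^{t+1}$ now gives the claimed inequality, with
$$Z=\alpha\sum_i\langle\pi_i-\pi_i^*,\xi_i\rangle+2\alpha(1-\alpha)\sum_i\frac1{\lambda_i}\sum_a\pi_i^*(a)e_i(a)\xi_i(a),$$
$$Y=\sum_i\big(\|v_i\|_{\pi_i}^2+\|\xi_i\|_{\pi_i^*}^2\big).$$
Clearly $\mathbb E_tZ=0$ and $Y\le C$. The bound on $|Z|$ follows from $\|\pi_i-\pi_i^*\|_1^2\le2F/\lambda$ and $\|e_i\|_{\pi_i^*}^2/\lambda_i^2\le G/\lambda$.

It remains to bound $\mathbb E_tY$, which we do term by term.

First, let $x\in\{\pi_i,\pi_i^*\}$. A variance is at most the second moment, so Lemma 3 gives
$$\mathbb E_t\|\xi_i\|_x^2\le\|u-M\|_{(x,\pi_{-i})}^2\le2\Phi+8h(\pi)\le2\Phi+8B/\lambda.$$

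Second, Pinsker's inequality gives $\|u_i(\cdot,\pi_{-i}-\pi_{-i}^*)\|_\infty^2\le2B/\lambda$.

Third, $y\log^2y\le(1+|\log y|)(y-1)\log y$ for all $y>0$. This follows from $\log y\le y-1$ when $y\ge1$, and from $y\log(1/y)\le1-y$ when $y<1$. Apply it to $y=\pi_i(a)/\pi_i^*(a)$, average over $\pi_i^*$, and use (4) and $\lambda_i\le1$:
$$\|\lambda_i\log(\pi_i/\pi_i^*)\|_{\pi_i}^2\le\lambda_i^2\Big(1+\frac8{\lambda_i}\Big)\langle\pi_i-\pi_i^*,\log(\pi_i/\pi_i^*)\rangle\le9(F+B).$$
These three bounds give the claim. ∎

We next record two properties of the step sizes. Under the hypothesis of Proposition 1, with $C$ large compared to $H$, we have $\alpha_0N\ge32\log N$. Since $\alpha_t=\alpha_0$ for $t\le N/2$,
$$\prod_{t<N}(1-\alpha_t/4)\le e^{-\alpha_0N/8}\le N^{-4}.\tag{6}$$
Moreover, for $x_0,b\ge0$,
$$x_{t+1}\le(1-\alpha_t/2)x_t+b\alpha_t^2\ \text{ for all }t<N\quad\Longrightarrow\quad x_N\le N^{-4}x_0+32b/N.\tag{7}$$
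Indeed, $1/\alpha_{t+1}\le1/\alpha_t+1/4$ implies $\alpha_{t+1}\ge\alpha_t(1-\alpha_t/4)$. Induction then gives $x_t\le x_0\prod_{s<t}(1-\alpha_s/2)+4b\alpha_t$, and $\alpha_N\le8/N$.

**Lemma 5.** *Under the hypothesis of Proposition 1, $\mathrm{Gap}(\bar\pi^N)\le5W^N+X$ for a random variable $X\ge0$ with $\mathbb EX\le N^{-4}e^{-\lambda^2N/8192}$.*

*Proof.* We drop the index $N$ and write $\pi_i=P_i(Q_i)$ and $h_i=h_i(\pi_i)$. By Lemma 2(a),
$$\mathrm{Gap}(\bar\pi)=\bar B+\sum_iF_i(Q_i-e_i).$$
Let $\tilde e_i(a)=e_i(a)$ if $|e_i(a)|\le\lambda$, and $\tilde e_i(a)=0$ otherwise. The triangle and Cauchy–Schwarz inequalities give
$$\|\tilde e_i\|_{\pi_i}\le\|e_i\|_{\pi_i^*}+\lambda_i\sqrt{h_i},\qquad|\langle\pi_i-\pi_i^*,\tilde e_i\rangle|\le\sqrt{h_i}\,\big(\|\tilde e_i\|_{\pi_i}+\|e_i\|_{\pi_i^*}\big).$$
By Lemma 2(b) and $\lambda_ih_i\le F_i(Q_i)$, it follows that
$$F_i(Q_i-\tilde e_i)\le F_i(Q_i)+4\lambda_ih_i+\frac{3\|e_i\|_{\pi_i^*}^2}{\lambda_i}\le5F_i(Q_i)+\frac{3\|e_i\|_{\pi_i^*}^2}{\lambda_i}.$$
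So the inequality holds with $X=\sum_i|F_i(Q_i-e_i)-F_i(Q_i-\tilde e_i)|$.

The vectors $Q_i-e_i$ and $Q_i-\tilde e_i$ have entries in $[-3,3]$. They differ only where $|e_i(a)|>\lambda$, and there by at most $4$. By (4), on the segment between them, coordinate $a$ of $\nabla F_i=P_i(\cdot)-\pi_i^*$ has absolute value at most $\min\{1,e^{8/\lambda}\pi_i^*(a)\}$. Hence
$$\mathbb EX\le8\min\{n,e^{8/\lambda}\}\max_{i,a}\mathbb P[|e_i(a)|>\lambda].$$
Unrolling the recursion gives $e_i^N=e_i^0\prod_t(1-\alpha_t)+\sum_tc_t\xi_i^t$ with deterministic weights $c_t$. The first term has entries at most $N^{-4}\le\lambda/2$ in absolute value. Applying (7) to $x_{t+1}=(1-\alpha_t)^2x_t+\alpha_t^2$ with $x_0=0$ gives $\sum_tc_t^2\le32/N$. By the Azuma–Hoeffding inequality,
$$\mathbb P[|e_i(a)|>\lambda]\le2e^{-\lambda^2N/4096}.$$
Thus $\mathbb EX\le16e^{8\nu}e^{-\lambda^2N/4096}$, and the hypothesis on $N$ gives the stated bound. ∎

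**Proof of Proposition 1.** We have $\alpha_t/\lambda^2\le1/H$ and $F^t\le W^t$. So, for $H$ large enough, Lemma 4 gives
$$\mathbb EW^{t+1}\le(1-\alpha_t/2)\,\mathbb EW^t+C\alpha_t^2\Phi/\lambda.$$
By (7), $\mathbb EW^N\le C/(\lambda N^4)+C\Phi/(\lambda N)$. Lemma 5 yields the bound in expectation.

For the second claim, let $\theta_t=c\lambda/\alpha_t$, so that $\theta_{t+1}\le(1+\alpha_t/4)\theta_t$. If $c$ is small enough, Hoeffding's lemma gives
$$\mathbb E_te^{\theta_{t+1}Z^t}\le\exp\{C\theta_{t+1}^2\alpha_t^2W^t/\lambda\}\le\exp\{\theta_{t+1}\alpha_tW^t/2\}.$$
Together with Lemma 4 and $Y^t\le C$, this yields
$$\mathbb E_te^{\theta_{t+1}W^{t+1}}\le\exp\{(1-\alpha_t/4)\theta_tW^t+C\alpha_t\}.$$
By Jensen's inequality, $\Lambda_t=\log\mathbb Ee^{\theta_tW^t}$ satisfies $\Lambda_{t+1}\le(1-\alpha_t/4)\Lambda_t+C\alpha_t$. Since $\Lambda_0\le C/\alpha_0\le CN$, inequality (6) gives $\Lambda_N\le C$.

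By Markov's inequality, $W^N\le C\log(2/\delta)/(\lambda N)$ except with probability $\delta/2$. Likewise, $X\le N^{-4}$ except with probability $e^{-\lambda^2N/8192}\le\delta/2$. Lemma 5 finishes the proof. ∎

### A.3 Bounding the error of Algorithm 2

In this subsection, projections and distances in $\mathbb R^{A_1}$ refer to $\|\cdot\|_p$. Fix one pass of the loop and condition on $V$. Let $r_b$ be $u_b$ minus its projection onto $V$, and put
$$D_b=\|r_b\|_p^2\le1,\qquad\Psi(V)=\sum_bq(b)D_b.$$

**Lemma 6.** *For each column $b$:*

*(a) $\mathbb E\|u_b-v_b\|_p^2\le2D_b$;*

*(b) $\mathbb E\hat D_b\le2D_b$;*

*(c) $D_b\le4\hat D_b+2/m$ with probability at least $1-m^{-2}$.*

*Proof.* (a) The case $d=0$ is immediate. Otherwise, by the normal equations, $v_b$ differs from the projection of $u_b$ by the element of $V$ with coefficient vector $\Gamma^{-1}\zeta$, where
$$\zeta=\frac dR\sum_s\frac{\phi(a_s)r_b(a_s)}{|\phi(a_s)|^2}.$$
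For an unconditioned draw, the summands are independent and have mean zero, because $r_b$ is orthogonal to $V$. Hence $\mathbb E|\zeta|^2\le(d/R)D_b\le D_b/8$. By Lemma 1, a draw is accepted with probability at least $3/4$, so the accepted draw has $\mathbb E|\zeta|^2\le D_b/6$. Finally,
$$\|u_b-v_b\|_p^2=D_b+|\Gamma^{-1}\zeta|^2\le D_b+4|\zeta|^2.$$

(b) Each entry of $M_b$ lies between the corresponding entries of $u_b$ and $v_b$. So $\|u_b-M_b\|_p^2+\|M_b-v_b\|_p^2\le\|u_b-v_b\|_p^2$, and (a) applies.

(c) Condition on $v_b$. Let $\mu=\|u_b-M_b\|_p^2$, and let $\hat\mu$ be the first term of $\hat D_b$. It is an average of $m'$ independent variables in $[0,4]$ with mean $\mu$. If $\mu\ge1/m$, the Chernoff bound gives $\mathbb P[\hat\mu<\mu/2]\le e^{-m'\mu/32}\le m^{-2}$. So in all cases $\mu\le2\hat\mu+1/m$ with probability at least $1-m^{-2}$. On this event,
$$D_b\le\|u_b-v_b\|_p^2\le2\mu+2\|M_b-v_b\|_p^2\le4\hat D_b+2/m.\qquad∎$$

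**Lemma 7.** *Let $V'$ be the span after the pass, and let $1\le k\le m/32$. Then*
$$\mathbb E\Psi(V')\le\rho_k(\pi)+\frac12\Psi(V)+\frac{5k}{m^2}.$$

*Proof.* Condition on Steps 1–3. Call $b$ *good* if $D_b\le4\hat D_b+2/m$. Set $\tilde r_b=r_b$ for good $b$, and $\tilde r_b=0$ otherwise. By the choice of $\omega$,
$$\|\tilde r_b\|_p^2/\omega(b)\le8\bar D+4/m\qquad\text{for all }b.\tag{8}$$

The matrix $\tilde r$ arises from $u$ by projecting every column and then zeroing some columns. Neither linear operation increases the rank or the norm $\|\cdot\|_\pi$ of a matrix. So $\tilde r$ has a rank-$k$ approximation with squared error at most $\rho_k(\pi)$. By the singular value decomposition, there are at most $k$ functions $\psi_l$ on $A_2$, orthonormal for $\|\cdot\|_q$, such that
$$\sum_bq(b)\Big\|\tilde r_b-\sum_l\psi_l(b)f_l\Big\|_p^2\le\rho_k(\pi),\qquad f_l=\sum_bq(b)\psi_l(b)\tilde r_b.$$

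Let $b_1,\dots,b_m$ be the columns drawn in Step 4, and define
$$\hat f_l=\frac1m\sum_s\frac{\psi_l(b_s)}{\omega(b_s)}\tilde r_{b_s}\in V'.$$
Then $\mathbb E\hat f_l=f_l$, and (8) gives $\mathbb E\|\hat f_l-f_l\|_p^2\le(8\bar D+4/m)/m$. By orthogonality,
$$\sum_bq(b)\Big\|\tilde r_b-\sum_l\psi_l(b)\hat f_l\Big\|_p^2\le\rho_k(\pi)+\sum_l\|\hat f_l-f_l\|_p^2.$$
For good $b$, the distance from $u_b$ to $V'$ is at most the norm on the left. Every other column is within distance $1$ of $V'$.

Now average over Steps 1–3. By Lemma 6, $\mathbb E\bar D\le2\Psi(V)$, and the columns that are not good have expected $q$-mass at most $m^{-2}$. Therefore
$$\mathbb E\Psi(V')\le\rho_k(\pi)+\frac km\Big(16\Psi(V)+\frac4m\Big)+\frac1{m^2},$$
which implies the statement. ∎

**Proof of Proposition 2.** Initially $\Psi\le1$, and $2^{-J}\le m^{-2}$. After $J$ passes, Lemma 7 gives $\mathbb E\Psi\le2\rho_k(\pi)+11k/m^2$. The last regression loses a factor of at most $2$ by Lemma 6(a), and clipping can only reduce the error. Since $d\le mJ$, each of the $J+1$ passes makes $O(m\log^2m)$ queries. ∎

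### A.4 Completing the analysis

**Proof of Theorem 1.** The calls to Algorithm 1 make $2\sum_jN_j\le T$ queries. The calls to Algorithm 2 make $O(Km\log^3m)\le T$ queries if $H$ is large enough.

We take the constant in (3) large enough that $m\ge32$, that every $N_j$ is at least $m$ and satisfies the hypothesis of Proposition 1, and that $\lambda^2N_j$ exceeds $48$ times the constant in the conclusion of that proposition.

Fix $1\le k\le m/32$, and let
$$\Phi_j=\mathbb E\|u-M^{(j)}\|_{\pi^*}^2,\qquad \bar h_j=\mathbb E\,h(\pi^{(j)}).$$
By (5) and Proposition 1, applied conditionally on $M^{(j)}$,
$$\bar h_j\le(\Phi_j+m^{-2})/48.$$
In the other direction, $\pi^{(j)}$ has full support. We apply Lemma 3, then Proposition 2 conditionally on $\pi^{(j)}$, and then Lemma 3 again:
$$\begin{aligned}\Phi_{j+1}&\le2\,\mathbb E\|u-M^{(j+1)}\|_{\pi^{(j)}}^2+8\bar h_j\\&\le8\,\mathbb E\rho_k(\pi^{(j)})+44k/m^2+8\bar h_j\\&\le16\rho_k+44k/m^2+24\bar h_j.\end{aligned}$$
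Combining the two bounds gives $\Phi_{j+1}\le\Phi_j/2+16\rho_k+45k/m^2$. Since $\Phi_1\le4$ and $2^{-K}\le T^{-2}$,
$$\Phi_K\le32\rho_k+90k/m^2+8/T^2.$$
Both claims now follow from Proposition 1 applied to the last call, in which $N_K=\lfloor T/4\rfloor$. ∎

### A.5 Relationship with Nash equilibrium

**Proof of Corollary 1.** By the definition of the gap, every $x\in\Delta(A_i)$ satisfies
$$u_i(x,\hat\pi_{-i})-u_i(\hat\pi)+\lambda_iD_{\rm KL}(\hat\pi_i\|\tau_i)\le\varepsilon+\lambda_iD_{\rm KL}(x\|\tau_i).$$
The first claim follows from $D_{\rm KL}(x\|\tau_i)\le\beta_i$, as in Jacob et al. (2022). Taking $x=\tau_i$ gives the second. The third is immediate from Lemma 2(a). ∎

### A.6 Proof of Theorem 2

By symmetry between the players, assume $\lambda_1=\lambda$. We draw a game at random and bound the expected gap from below. Some game in the support then attains the bound.

**The games.** Let $d=4T$, $A_1=[d]\times\{\pm1\}^d$ and $A_2=[d]$, with uniform anchors. Given weights $w\in[0,1]^{d\times d}$ and independent uniform signs $\sigma_{gb}$, set
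$$u((g,z),b)=w_{gb}\,\sigma_{gb}\,z_b.$$
We call $g$ the *group* of the row $(g,z)$. With $\theta_{gb}=w_{gb}\pi_2^*(b)/\lambda$, the equilibrium condition for Player 1 reads
$$\pi_1^*(g,z)=x(g)\prod_b\frac{e^{\theta_{gb}\sigma_{gb}z_b}}{2\cosh\theta_{gb}},\qquad x(g)\propto\prod_b\cosh\theta_{gb}.\tag{9}$$
Consequently,
$$u(\pi_1^*,b)=\sum_gx(g)w_{gb}\tanh\theta_{gb}.\tag{10}$$
Changing $\sigma$ only permutes the rows within each group. So $\pi_2^*$, $\theta$ and $x$ depend on $w$ alone.

**The cost of unseen signs.** Let $U$ be the set of pairs $(g,b)$ such that the algorithm queries neither column $b$ nor any row of group $g$. Condition on $w$, the algorithm's internal randomness, $U$, and the signs outside $U$. This fixes $\hat\pi$ and leaves the signs in $U$ independent and uniform.

Let $\tilde\pi=\exp(\mathbb E\log\pi_1^*)$, where the expectation is over those signs. In (9), this replaces each factor with $(g,b)\in U$ by $1/(2\cosh\theta_{gb})$. So $\tilde\pi$ has total mass $1-\Delta$, where
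$$\Delta=\sum_gx(g)\Big(1-\prod_{b:(g,b)\in U}\frac1{\cosh\theta_{gb}}\Big).$$
By the log-sum inequality,
$$\mathbb E\,D_{\rm KL}(\hat\pi_1\|\pi_1^*)=\sum_a\hat\pi_1(a)\log\frac{\hat\pi_1(a)}{\tilde\pi(a)}\ge-\log(1-\Delta)\ge\Delta.$$
In both constructions below, $\sum_b\theta_{gb}^2\le1$ for every $g$. We use $\prod\cosh\theta\ge1+\frac12\sum\theta^2$ and $s/(2+s)\ge s/3$ for $s\in[0,1]$. Removing the conditioning and applying Lemma 2(a), we obtain
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\frac\lambda3\,\mathbb E\sum_{(g,b)\in U}x(g)\,\theta_{gb}^2.\tag{11}$$

**Part (a).** Take $w\equiv\sqrt\rho$. The rank is at most $d$, and $\rho_0=\rho$. If Player 2 plays uniformly and Player 1 responds as in (9), then (10) is the same for all $b$. So this pair is the equilibrium, with $x(g)=1/d$ and $\theta_{gb}=\sqrt\rho/(\lambda d)$. In particular, $\sum_b\theta_{gb}^2=\rho/(\lambda^2d)\le1$.

At least $d/2$ groups and $d/2$ columns are never queried, so $|U|\ge d^2/4$. By (11),
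$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\frac\lambda3\cdot\frac{d^2}4\cdot\frac1d\cdot\frac{\rho}{\lambda^2d^2}=\frac{\rho}{48\lambda T}.$$

**Part (b).** Let $I$ be a uniformly random subset of $[d]$ of size $k$. Put $w_{gg}=1$ for $g\in I$, and let all other weights be zero. Only $k$ columns are nonzero, so the rank is at most $k$.

By symmetry and uniqueness of the equilibrium, there are numbers $x_0,y_0$ with $x(g)=x_0$ and $\pi_2^*(g)=y_0$ for all $g\in I$. Let $\theta=y_0/\lambda$. By (9) and (10):

- $x$ is proportional to $\cosh\theta$ on $I$ and to $1$ elsewhere;
- $\pi_2^*$ is proportional to $e^{-x_0\tanh\theta/\lambda_2}$ on $I$ and to $1$ elsewhere.

The second fact gives $y_0\le1/d$, so $\theta\le1/(\lambda d)\le1/4$. The first then gives $1/d\le x_0\le2/d$. Hence $x_0\tanh\theta/\lambda_2\le2/(\lambda d)^2\le1/8$, and so $y_0\ge1/(2d)$. We also obtain $\rho_0=kx_0y_0\le k/T^2$.

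Each query inspects a single index of $[d]$, namely its group or its column. We may pad the algorithm so that it inspects exactly $d/2$ distinct indices. By exchangeability, each newly inspected index lies in $I$ with unconditional probability $k/d$. So the expected number of $g\in I$ with $(g,g)\in U$ is at least $k/2$. By (11),
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\frac\lambda3\cdot\frac k2\cdot\frac1d\cdot\frac1{4\lambda^2d^2}=\frac{k}{1536\lambda T^3}.\qquad∎$$

**Proof of Corollary 2.** For the upper bound, apply Theorem 1 with $k=\lfloor\min\{m/32,\,T^{2/(1+\gamma)}\}\rfloor$.

For the lower bound, note that a game of rank at most $r$ with $\rho_0\le r^{-\gamma}$ belongs to the class. If $\gamma\le1$, apply Theorem 2(a) with $\rho=(4T)^{-\gamma}$. If $\gamma\ge1$, apply Theorem 2(b) with $k=\lfloor T^{2/(1+\gamma)}\rfloor$, for which $k/T^2\le k^{-\gamma}$. ∎

### A.7 Proof of Proposition 3

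In this subsection, $\pi^t$ and $\bar\pi^t$ are the iterates and averages of piKL-Hedge. Constants may depend on the game, the anchors, the weights and $\eta$. Error terms for random vectors are measured in $L^2$.

Suppose that $\mathbb E\,\mathrm{Gap}(\bar\pi^t)=o(1/t)$. By Lemma 2(a) and Pinsker's inequality,
$$\bar\pi_i^t-\pi_i^*=o(t^{-1/2})\qquad(i=1,2).\tag{12}$$
Let $\zeta_s=\mathbf 1_{a_2^s}-\pi_2^s$ and $\bar\zeta_t=\frac1t\sum_{s\le t}\zeta_s$. The $\zeta_s$ are bounded martingale differences, so $|\bar\zeta_t|^2=O(1/t)$ in $L^2$. The empirical distribution of Player 2's first $t$ actions is $\bar\pi_2^t+\bar\zeta_t$.

The map $\mathcal R(y)=P_1(u(\cdot,y))$ has bounded first and second derivatives on $\mathbb R^{A_2}$. Its derivative at $\pi_2^*$ is
$$\mathcal J=\lambda_1^{-1}\big(\mathrm{diag}(\pi_1^*)-\pi_1^*\pi_1^{*\top}\big)u.$$
By (1), (12) and Taylor's theorem,
$$\pi_1^{t+1}=\mathcal R(\bar\pi_2^t+\bar\zeta_t)+O(1/t)=\pi_1^*+\mathcal J\bar\zeta_t+o(t^{-1/2}).$$
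Summing over $t<T$ gives
$$T(\bar\pi_1^T-\pi_1^*)=\sum_{s<T}\Big(\sum_{t=s}^{T-1}\frac1t\Big)\mathcal J\zeta_s+o(\sqrt T).\tag{13}$$

Since $u$ is not of the form $f(a)+g(b)$, two of its columns differ by a nonconstant vector. So two columns of $\mathcal J$ differ. The exponents in (1) are bounded uniformly in $t$, so the entries of $\pi_2^s$ are bounded away from zero. Together these facts give $\mathbb E|\mathcal J\zeta_s|^2\ge c>0$ for all $s$.

The terms of the sum in (13) are orthogonal, and their coefficients are at least $\log2$ for $s\le T/2$. The sum therefore has $L^2$ norm at least $c\sqrt T$, which contradicts (12). ∎
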